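# A counting proof of the integrality theorem for the $p$-median relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Barahona characterized the simple directed graphs on which the standard linear relaxation of the $p$-median problem is integral for every integer $p$. We give a short, self-contained proof of their theorem. It compares the number of fractional node variables at an extreme point with the number of equations that determine them. It uses no induction and no earlier integrality theorem.

*Keywords:* $p$-median problem; integral polytope; odd cycle; counting argument

## 1. Introduction

In the $p$-median problem, $p$ nodes of a directed graph are chosen as centers and every other node is sent along an arc to a center, at minimum total cost. The problem is NP-hard [1]. Its standard linear relaxation is due to ReVelle and Swain [2], who adapted Balinski's formulation of uncapacitated facility location [3].

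Throughout, $G=(V,A)$ is a simple directed graph: it has no loops or parallel arcs, but may have opposite arcs. With arc costs $\alpha$ and node costs $\beta$, the relaxation reads

$$\min \sum_{(u,v)\in A}\alpha(u,v)x(u,v)+\sum_{v\in V}\beta(v)y(v), \tag{1}$$

$$\sum_{v\in V}y(v)=p, \tag{2}$$

$$y(u)+\sum_{v:(u,v)\in A}x(u,v)=1\qquad \forall u\in V, \tag{3}$$

$$x(u,v)\le y(v)\qquad \forall (u,v)\in A, \tag{4}$$

$$y(v)\ge 0\qquad \forall v\in V, \tag{5}$$

$$x(u,v)\ge 0\qquad \forall (u,v)\in A. \tag{6}$$

We write $P_p(G)$ for the set of solutions of (2)–(6), and call it *integral* if it has no fractional extreme point.

Avella and Sassano [4] related the $p$-median polytope to the stable set polytope. Baïou and Barahona [5] described it for the so-called $Y$-free graphs, and Stauffer [6] reproved that result by matching theory. For the system without (2), the graphs giving an integral polytope were found in [7], and Chen, Chen and Zang [8] strengthened this to total dual integrality. Baïou, Barahona and Correa [9] determined when adding (2) to the prize-collecting facility location polytope creates no fractional extreme point.

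The graphs for which $P_p(G)$ is integral for all $p$ were determined by Baïou and Barahona [10]. Their proof, the only one of the full theorem that we know, has more than fifty lemmas. It relies on the integrality theorems of [5] and [7], and on inductions over three different graph parameters.

**Our contribution.** We prove the theorem of [10] from first principles. Its statement involves the following four graphs, in which different letters denote different nodes.

| Graph | Arcs |
|---|---|
| $H_1$ | $(a,v),\ (b,v),\ (v,w),\ (w,t)$ |
| $H_2$ | $(a,v),\ (b,v),\ (c,v),\ (v,t)$ |
| $H_3$ | $(a,v),\ (b,v),\ (v,w),\ (w,a)$ |
| $H_4$ | $(a,v),\ (b,v),\ (v,w),\ (w,v)$ |

In [10] these graphs are defined by a figure. The arc lists above are read off from their use in the proofs there, and we prove both directions of the theorem for the graphs as listed.

A *cycle* $C$ is a simple cycle whose arcs may be traversed in either direction. Its node set $V(C)$ splits into three parts:

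- $\hat C$, the nodes that are the head of both their arcs in $C$;
- $\dot C$, the nodes that are the tail of both;
- $\tilde C$, the nodes that are the head of one and the tail of the other.

The cycle is *$g$-odd* if $|\hat C|+|\tilde C|$ is odd.

**Definition 1.** A cycle $C$ is a *$Y$-cycle* if every $v\in\hat C$ is the tail of an arc $(v,\bar v)$ of $G$ with $\bar v\notin\dot C$.

**Theorem 2** (Baïou and Barahona [10]). *For a simple directed graph $G$, the polytope $P_p(G)$ is integral for every integer $p$ if and only if both of the following hold.*

(C1) *None of $H_1,H_2,H_3,H_4$ is a subgraph of $G$, induced or not.*

(C2) *For every $g$-odd $Y$-cycle $C$, each arc of $G$ has an endnode in $V(C)$.*

**Outline of the proof.** At a fractional extreme point we eliminate the arc variables. The fractional node variables are then determined by (2) and by equations $\sum_{v\in S}y(v)=1$, so there are at least as many of these equations as variables, minus one. Each equation has at least two variables, and (C1) puts each variable in at most three equations. We count incidences, using that $p$ is an integer. The count first excludes variables lying in three equations. It then shows that the equations are the edges of a graph that has an odd cycle and at least one other component. This violates (C2).

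Several ingredients come from [10]: deleting zero arcs, perturbing along labels, the two kinds of cycle on which we use (C2), the period three along bidirected chains, and the fractional points that prove necessity. Passing to closed neighborhoods is the link between facility location and domination studied in [11]. Comparing rank with incidences is a standard device, familiar from fractional matchings [3] and iterative rounding [12]. What we add is the particular count in Sections 3 and 4, which replaces the reductions and inductions of [10].

Section 2 sets up the equations. Section 3 deals with nodes lying in three of them, and Section 4 with the remaining case. Section 5 proves Theorem 2, and Section 6 contains closing remarks.

## 2. Preliminaries

If $(u,v)\in A$, then $u$ is an *in-neighbor* of $v$ and $v$ is an *out-neighbor* of $u$. A *sink* is a node with no out-neighbor. We let $N(u)$ consist of $u$ and its out-neighbors. For a node set $W$ we write $\chi^W$ for its incidence vector and $y(W)=\sum_{v\in W}y(v)$, and similarly for other vectors.

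In the proof of sufficiency, (C1) is used only in the following form.

**Observation 3.** *Let $G$ satisfy* (C1)*, and let $v$ be a node that is not a sink.*

(i) *The node $v$ has at most two in-neighbors.*

(ii) *If $v$ has two in-neighbors $a$ and $b$, then every out-neighbor of $v$ other than $a$ and $b$ is a sink.*

**Proof.** Let $(v,w)$ be an arc. Three arcs entering $v$ form $H_4$ with $(v,w)$ if one of them comes from $w$, and $H_2$ otherwise. This proves (i). For (ii), suppose that $w\notin\{a,b\}$ and $(w,t)\in A$. Then $(a,v),(b,v),(v,w),(w,t)$ form $H_4$ if $t=v$, form $H_3$ if $t\in\{a,b\}$, and form $H_1$ otherwise. $\square$

From here to the end of Section 4 we assume:

> $G$ satisfies (C1), $p$ is an integer, and $z=(x,y)$ is a fractional extreme point of $P_p(G)$ with $x(u,v)>0$ for every arc $(u,v)$.

Put $F=\{v\in V:0<y(v)<1\}$.

**Observation 4.** *The head $v$ of any arc has $y(v)>0$. No node of $F$ is a sink. The number $y(F)$ is an integer, and $F\neq\emptyset$.*

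**Proof.** The first three statements follow from (4), (3) and (2), respectively. If $F=\emptyset$, then some $x(u,v)$ is fractional, and by (3) so is some $x(u,w)$ with $w\ne v$. We have $y(v)=y(w)=1$, so a small amount can be moved between these two arcs in either direction. This is impossible at an extreme point. $\square$

By (3) and (4), every node $u$ satisfies

$$y(N(u))-1=\sum_{v:(u,v)\in A}\bigl(y(v)-x(u,v)\bigr)\ \ge\ 0. \tag{7}$$

**Definition 5.** A node $u$ is *tight* if $y(N(u))=1$ and $N(u)\cap F\neq\emptyset$. In that case $S(u)=N(u)\cap F$ is called a *tight set*. We denote by $\mathcal S$ the family of tight sets, each counted once even if it arises from several nodes. For $v\in F$, the *degree* $\deg(v)$ is the number of members of $\mathcal S$ that contain $v$.

If $u$ is tight, then no node of $N(u)$ has value $1$, so all out-neighbors of $u$ lie in $F$. Thus either $u\in F$ and $S(u)=N(u)$, or $y(u)=0$ and $S(u)=N(u)\setminus\{u\}$. In particular,

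$$y(S)=1\quad\text{and}\quad |S|\ge2\qquad \forall S\in\mathcal S. \tag{8}$$

**Lemma 6.** *If $d\in\mathbb R^F$ satisfies $d(F)=0$ and $d(S)=0$ for all $S\in\mathcal S$, then $d=0$.*

**Proof.** Set $d(v)=0$ for $v\notin F$. Whenever $y(N(u))=1$ we have $d(N(u))=0$, since $N(u)\cap F$ is empty or a tight set.

Extend $d$ to the arcs by $d(u,v)=d(v)$, with one exception for each node $u$ such that $y(N(u))>1$. By (7), such a node is the tail of an arc $(u,w)$ with $x(u,w)<y(w)$. For one such arc put $d(u,w)=d(w)-d(N(u))$.

Now $d(u)+\sum_v d(u,v)=0$ for every node $u$, so $z\pm\epsilon d$ satisfies (2) and (3). The slack of (4) changes only on the exceptional arcs, where it is positive. Every coordinate of $z$ that changes is positive. Hence $z\pm\epsilon d\in P_p(G)$ for small $\epsilon>0$, and $d=0$ because $z$ is extreme. $\square$

Lemma 6 says that $\chi^F$ and the vectors $\chi^S$, $S\in\mathcal S$, span $\mathbb R^F$. This gives the following bound.

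**Corollary 7.** *We have $|\mathcal S|\ge|F|-1$. If $\chi^F$ is a linear combination of the vectors $\chi^S$, $S\in\mathcal S$, then $|\mathcal S|\ge|F|$.*

## 3. Nodes in three tight sets

The purpose of this section is to prove the following.

**Theorem 8.** *Under the assumptions of Section 2, if $G$ also satisfies* (C2)*, then every node of $F$ has degree at most two.*

Let $T$ be the set of nodes of $F$ of degree at least three. The next lemma shows that they are knots in the terminology of [10].

**Lemma 9.** *Each $v\in T$ has degree three and has exactly two in-neighbors $a$ and $b$. The tight sets containing $v$ are the three distinct sets $S(a),S(v),S(b)$. Moreover, $S(v)=\{a,v,b\}$, $|S(a)|\ge3$ and $|S(b)|\ge 3$.*

**Proof.** If $v\in S(u)$, then $u$ is $v$ or an in-neighbor of $v$. So the first two statements follow from Observation 3(i).

The out-neighbors of the tight node $v$ lie in $F$, so they are not sinks. Observation 3(ii) gives $S(v)\subseteq\{a,v,b\}$. If $S(v)=\{a,v\}$, then $a\in F$ and $S(v)\subseteq S(a)$, and (8) forces $S(v)=S(a)$, a contradiction. Likewise $S(v)\neq\{b,v\}$. Hence $S(v)=\{a,v,b\}$.

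Finally, $S(a)$ contains $a$ and $v$, and $y(a)+y(v)=1-y(b)<1$. Thus $S(a)$ has a third element. The same holds for $S(b)$. $\square$

Let $U=\bigcup_{v\in T}S(v)$. Let $B$ be the simple undirected graph on $U$ obtained by joining each $v\in T$ to its two in-neighbors. By Lemma 9, every node of $U$ is tight, and every edge of $B$ corresponds to a pair of opposite arcs of $G$.

**Lemma 10.** *The sets $S(u)$, $u\in U$, are distinct and have at least three elements each. Every component of $B$ is either a cycle inside $T$, or a path whose two ends lie in $U\setminus T$ and whose other nodes lie in $T$.*

**Proof.** The sizes are given by Lemma 9. Suppose $S(u)=S(u')$, where $u\in S(v)=\{a,v,b\}$ and $v\in T$. Then $v\in S(u)=S(u')$, so $u'\in\{a,v,b\}$ as well. Since $S(a),S(v),S(b)$ are distinct, $u'=u$.

A node of $T$ has exactly two neighbors in $B$, namely its in-neighbors. Conversely, a node $u$ with two neighbors $u',u''$ in $B$ lies in the three distinct sets $S(u'),S(u),S(u'')$, so $u\in T$. As $B$ has no isolated node, each node of $U\setminus T$ has exactly one neighbor. The description of the components follows. $\square$

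**Lemma 11.** *If $G$ satisfies* (C2)*, then $B$ has no cycle.*

**Proof.** Let $v_1,\dots,v_k$, $k\ge3$, be a cycle of $B$, with indices taken modulo $k$. We first form a $g$-odd $Y$-cycle $C$ of $G$ on these nodes. Take the arcs $(v_1,v_2),\dots,(v_{k-1},v_k)$ and one more.

- If $k$ is odd, add $(v_k,v_1)$. Then $\tilde C=V(C)$ has odd size and $\hat C=\emptyset$.
- If $k$ is even, add $(v_1,v_k)$. Then $\dot C=\{v_1\}$, $\hat C=\{v_k\}$ and $|\hat C|+|\tilde C|=k-1$. The arc $(v_k,v_{k-1})$ makes $C$ a $Y$-cycle.

The in-neighbors of $v_i$ are $v_{i-1}$ and $v_{i+1}$, so no arc enters $V(C)$ from outside. A node of $F\setminus V(C)$ would therefore be the tail of an arc with no endnode in $V(C)$. By (C2), $F=V(C)$.

By Lemma 9, the tight sets are then the triples $\{v_{i-1},v_i,v_{i+1}\}$. Summing $y(S(v_i))=1$ over $i$ gives $3y(F)=k$, so $3$ divides $k$. The vector that repeats $1,-1,0$ around the cycle contradicts Lemma 6. $\square$

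**Proof of Theorem 8.** Suppose $T\ne\emptyset$. By Lemmas 10 and 11, $B$ consists of $q\ge1$ paths and $|U|=|T|+2q$. Lemma 9, Lemma 10 with (8), and Corollary 7 give, in this order, the three inequalities in

$$2|F|+|T|\ \ge\ \sum_{v\in F}\deg(v)\ =\ \sum_{S\in\mathcal S}|S|\ \ge\ 2|\mathcal S|+|U|\ \ge\ 2|F|-2+|T|+2q.$$

Hence $q=1$ and equality holds throughout. So $|\mathcal S|=|F|-1$, and every node of $F\setminus T$ has degree two. Consequently,

$$\sum_{S\in\mathcal S}\chi^S=2\chi^F+\chi^T. \tag{9}$$

Taking the inner product with $y$ shows that $y(T)=|\mathcal S|-2y(F)$ is an integer.

Let $B$ be the path $v_0,v_1,\dots,v_{k+1}$, so that $T=\{v_1,\dots,v_k\}$, and put $m=\lfloor k/3\rfloor$. The $m$ tight sets $S(v_2),S(v_5),\dots,S(v_{3m-1})$ partition $\{v_1,\dots,v_{3m}\}$. If $k>3m$, the remaining one or two nodes of $T$ form a proper subset of $S(v_k)$. Then $m<y(T)<m+1$, which is impossible.

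So $T$ is a disjoint union of tight sets. By (9), $\chi^F$ is a linear combination of the vectors $\chi^S$. Corollary 7 now gives $|\mathcal S|\ge|F|$, a contradiction. $\square$

## 4. Nodes in at most two tight sets

We now treat the case left open by Theorem 8.

**Theorem 12.** *Under the assumptions of Section 2, if every node of $F$ has degree at most two, then $G$ violates* (C2)*.*

For the rest of this section all degrees are at most two.

**Lemma 13.** *Every tight set has exactly two elements.*

**Proof.** Counting incidences gives

$$\sum_{S\in\mathcal S}(|S|-2)+\sum_{v\in F}(2-\deg(v))=2(|F|-|\mathcal S|)\le2,$$

and all terms on the left are nonnegative. Suppose that the first sum is positive. Then $|\mathcal S|=|F|-1$, and the second sum is $0$ or $1$.

If it is $0$, then $\sum_S\chi^S=2\chi^F$, contrary to Corollary 7. If it is $1$, then $\sum_S\chi^S=2\chi^F-\chi^{\{v\}}$ for some $v\in F$. Thus $y(v)=2y(F)-|\mathcal S|$ is an integer, contrary to $v\in F$. $\square$

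It follows that $\Gamma=(F,\mathcal S)$ is a simple undirected graph whose components are paths and cycles. An isolated node counts as a path.

**Lemma 14.** *The graph $\Gamma$ has at least two components, and one of them is an odd cycle.*

**Proof.** Let $K$ be the node set of a component. If $|K|$ is even, the vector that alternates $1,-1$ along this component and vanishes elsewhere contradicts Lemma 6. So $|K|$ is odd.

If the component is a cycle, summing (8) over its edges gives $y(K)=|K|/2$. If it is a path with an end $v$, the other nodes are covered by disjoint edges, so $y(K)=(|K|-1)/2+y(v)$. In neither case is $y(K)$ an integer.

Since $F$ is nonempty and $y(F)$ is an integer, there are at least two components. Since $\Gamma$ has at least $|F|-1$ edges, at most one of them is a path. $\square$

**Proof of Theorem 12.** By Lemma 14, there are an odd cycle of $\Gamma$, with node set $K$, and a node $t\in F\setminus K$. For each edge $e$ of this cycle choose a tight node $u_e$ with $S(u_e)=e$. Different edges receive different nodes. Replace $e$ by arcs of $G$ as follows.

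- If $u_e\in F$, then $u_e$ is an end of $e$. Use the arc from $u_e$ to the other end.
- If $y(u_e)=0$, use the two arcs from $u_e$ to the ends of $e$.

The result is a cycle $C$ of $G$ with at least three nodes. The arcs replacing $e$ have tail $u_e$, so each node of $K$ is the tail of at most one arc of $C$. Hence $\dot C$ consists of the nodes $u_e$ with $y(u_e)=0$, and $\hat C\cup\tilde C=K$. In particular, $C$ is $g$-odd and $t\notin V(C)$. By Observation 4, no arc of $G$ enters $\dot C$ and no node of $\hat C$ is a sink. So $C$ is a $Y$-cycle.

As $t\in F$, there is an arc $(t,w)$. We claim that $w\notin V(C)$.

- We have $w\notin\dot C$, since no arc enters $\dot C$.
- If $w\in\hat C$, then $w$ has three in-neighbors, contrary to Observation 3(i).
- If $w\in\tilde C$, let $(a,w)$ and $(w,b)$ be its arcs in $C$. Then $a$ and $t$ are two in-neighbors of $w$, and $b$ differs from both and is not a sink, because $b\in K$. This contradicts Observation 3(ii).

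Thus $C$ and $(t,w)$ violate (C2). $\square$

## 5. Proof of Theorem 2

*Necessity.* In each case we give a fractional point of some $P_p(G)$. We then show that it is the only solution of (2), (3) and some of the inequalities (4)–(6) taken as equations, so it is extreme.

Suppose that $G$ contains a subgraph $H$ isomorphic to some $H_i$. The four arcs of $H$ have four different tails, which form a set $W$. Put $x=\frac12$ on the arcs of $H$ and $x=0$ elsewhere. Put $y=\frac12$ on $W$ and $y=1$ elsewhere. This point lies in $P_{|V|-2}(G)$ and satisfies

$$x=0\ \text{ outside } H,\qquad x(r,s)=y(s)\ \text{ for each arc $(r,s)$ of $H$ with } s\in W.$$

Together with (3), these equations force $y=1$ outside $W$, and $y(r)+y(s)=1$ for each arc $(r,s)$ of $H$ inside $W$. In every $H_i$ the node $v$ is adjacent to the other three nodes of $W$. So (2) becomes $y(v)+3(1-y(v))=2$, whence $y=\frac12$ on $W$. Then (3) determines $x$.

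Suppose next that $C$ is a $g$-odd $Y$-cycle and that $(t,w)$ is an arc with $t,w\notin V(C)$. Let $K=\hat C\cup\tilde C$. Let $A'$ consist of the arcs of $C$, the arc $(t,w)$, and one arc $(v,\bar v)$ as in Definition 1 for each $v\in\hat C$. Put $x=\frac12$ on $A'$ and $x=0$ elsewhere. Put $y=0$ on $\dot C$, $y=\frac12$ on $K\cup\{t\}$, and $y=1$ elsewhere.

Two arcs of $A'$ leave each node of $\dot C$, one leaves each node of $K\cup\{t\}$, and none leaves any other node. No arc of $A'$ enters $\dot C$. So (3)–(6) hold, and $p=y(V)$ is an integer because $|K|$ is odd. The point satisfies

$$x=0\ \text{ outside } A',\qquad y=0\ \text{ on }\dot C,\qquad x(r,s)=y(s)\ \text{ for each arc $(r,s)$ of } C.$$

Two nodes $r,s$ of $K$ that are consecutive around $C$ are either joined by an arc of $C$ whose tail is in $\tilde C$, or separated by one node of $\dot C$. In both cases, these equations and (3) force $y(r)+y(s)=1$. Since $|K|$ is odd, $y=\frac12$ on $K$. Next, (3) gives $y=1$ outside $V(C)\cup\{t\}$, and (2) determines $y(t)$. Finally, $x$ is determined on $C$ by the displayed equations, and on the rest of $A'$ by (3).

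*Sufficiency.* Let $G$ satisfy (C1) and (C2), and suppose that $P_p(G)$ has a fractional extreme point $(x,y)$ for some integer $p$. Delete the arcs on which $x$ vanishes. The resulting graph still satisfies (C1) and (C2), since a $g$-odd $Y$-cycle of a subgraph is also one of $G$. Its polytope is a face of $P_p(G)$, so the point remains extreme, and the assumptions of Section 2 hold. By Theorem 8, every node of $F$ has degree at most two. By Theorem 12, condition (C2) fails, a contradiction. $\square$

## 6. Concluding remarks

Condition (C2) enters the proof of sufficiency only twice: for a bidirected cycle in Lemma 11, and for an odd cycle of $\Gamma$ in Theorem 12. Graphs with and without $g$-odd $Y$-cycles, which are treated separately in [10], are covered by the same count. The paper [10] also contains a version of the theorem for the bipartite formulation and an algorithm that tests (C1) and (C2). We have not revisited those two results.
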